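\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Mixing Time of Random Actions with an Undecided Stubborn Agent on Almost Every Block Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random actions model, agents see only binary actions, drawn with probabilities equal to the opinions. A stubborn agent with opinion $0$ is known to force consensus. We give this agent an opinion strictly between $0$ and $1$ and determine how long the network remembers its initial state. The network has a fixed number of communities of size $K$, with positive, possibly asymmetric trust that depends only on the communities involved. For Lebesgue-almost every such trust matrix we prove a total variation cutoff for the actions as $K\to\infty$. If each community starts with a common opinion, the cutoff is at time $(D/2h)\log K$. Here $h$ is the entropy of one action of the stubborn agent, and $D$ is the Kaplan--Yorke dimension formed from $h$ and the eigenvalues of the DeGroot matrix. We also find the cutoff time for the worst initial state. Once $h$ exceeds the slowest DeGroot decay rate, the network forgets strictly sooner than the expected opinions predict. The exceptional null set cannot be removed.
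\end{abstract}

\section{Introduction}
Repeated averaging, as formalized by DeGroot \cite{degroot}, is the basic model of opinion formation; see \cite{tutorial} for its many descendants. In the Random Actions (RA) model of Leshem and Scaglione \cite{leshem} opinions are private. Each agent displays a Bernoulli action whose mean is its opinion, and then moves a fraction $\alpha$ of the way towards a weighted average of the actions it sees.

Abrahamsson, Danev and Larsson \cite{adl} added a stubborn agent whose opinion is fixed at $0$. They proved that all opinions tend to $0$ in probability, and later that they do so almost surely \cite{adl2}. Such an agent acts deterministically. If its fixed opinion lies strictly between $0$ and $1$, in which case we call it \emph{undecided}, it broadcasts a random signal forever and opinions keep fluctuating. Persistent fluctuations, with equilibria related to Bernoulli convolutions, also occur in gossip models \cite{acemoglu,cao}. The stubborn agent has then taken over when no trace of the initial opinions can be found in the actions. We ask how long this takes.

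There is a natural guess. Expected opinions follow the DeGroot recursion and converge like $e^{-\chi_1n}$, where $e^{-\chi_1}$ is its leading eigenvalue. A poll of $K$ agents has accuracy $K^{-1/2}$. Memory should therefore be lost at time $(\log K)/(2\chi_1)$. For the noisy voter model, where the noise is independent across agents, Cox, Peres and Steif \cite{cps} proved a cutoff at the corresponding time, assuming bounded rates and a nearly uniform stationary distribution for the underlying walk. We show that the guess can fail when the noise comes from one shared source.

The question leads to the finite sums $\sum_{s<n}w_s\rho^s$, with random bits $w_s$, at scales exponentially smaller than $|\rho|^n$. Much is known about the infinite sums, including typical absolute continuity \cite{solomyak,shmerkin} and, recently, dimension formulas without quantitative separation assumptions \cite{openai,kk,rapaport}. Those statements concern the limit and do not give the distribution of the finite sums at such scales. Benjamini and Solomyak \cite{bs} studied pair correlations of the finite sums on average over $\rho$, but the transversality condition behind such estimates fails for $\rho$ near $1$. The closest analogue of our result is the theorem of Eberhard and Varj\'u \cite{ev}, by which an entropy rate gives the mixing time of the Chung--Diaconis--Graham process for almost all odd moduli.

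\section{Contributions}
We find the mixing time to leading order, and prove cutoff, for almost every directed block network with positive trust and one undecided stubborn agent (Theorem~\ref{thm:main}). Let $\chi_1\le\dots\le\chi_d$ be the decay rates of the DeGroot modes of the $d$ communities, and let $h$ be the entropy of one stubborn action. Take the largest $j\le d$ with $\chi_1+\dots+\chi_j\le h$ and put
\begin{equation}\label{eq:KY}
D=j+\frac{h-\chi_1-\dots-\chi_j}{\chi_{j+1}},
\end{equation}
with $D=d$ if $j=d$. This is the Kaplan--Yorke formula \cite{ky}. If the members of each community initially agree, the mixing time is asymptotic to $(D/2h)\log K$. This equals the natural guess when $h\le\chi_1$ and is strictly smaller when $h>\chi_1$. For one community with $h>\chi_1$ it is $(\log K)/(2h)$, however small the fixed trust in the stubborn agent may be.

The main step is the exact exponential rate at which the DeGroot model, driven by the stubborn actions, approaches equilibrium in law (Proposition~\ref{prop:linear}). A special case concerns fair bits and almost every $\rho\in(1/2,1)$. The sum of $n$ terms can then be coupled with the infinite sum to within $2^{-(1-o(1))n}$ with high probability. Truncation gives only $\rho^n$.

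Transversality is replaced by a projection estimate for polynomials (Lemma~\ref{lem:poly}). Over the reals, estimates of this kind are known from work of Gan, Guo and Wang \cite{ggw} and Zahl \cite{zahl}. Directed networks have complex eigenvalues, so we give a direct proof that covers both fields. It adapts the decoupling form of the classical argument for Vinogradov's mean value theorem \cite{cook} and the frequency localization of Pramanik and Seeger \cite{ps}. Treating parametrized projections one frequency band at a time goes back to Peres and Schlag \cite{peresschlag}.

\section{Models and Definitions}
Fix $d\ge1$ and $\alpha,\theta\in(0,1)$. The stubborn agent keeps the opinion $\theta$, so its actions $A[n]$ are independent $\mathrm{Bernoulli}(\theta)$ variables, each with entropy
\[
h=-\theta\log\theta-(1-\theta)\log(1-\theta).
\]
Logarithms are natural, and $|\cdot|$ is the maximum norm on opinion vectors.

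The ordinary agents form $d$ communities of $K$ members. A member of community $a$ gives trust $q_{ab}/K$ to each member of community $b$, and trust $r_a=1-\sum_bq_{ab}$ to the stubborn agent. The matrix $\matr Q=(q_{ab})$ belongs to the open set $\mathcal Q$ of matrices with positive entries and row sums less than $1$. ``Almost every $\matr Q$'' refers to Lebesgue measure on $\mathcal Q$.

\subsection{The DeGroot Model with an Undecided Stubborn Agent}
Put $\matr M=(1-\alpha)\matr I+\alpha\matr Q$. Its operator norm is $\|\matr M\|=1-\alpha\min_ar_a<1$. If ordinary agents could see each other's opinions, the community averages would obey
\begin{equation}\label{eq:linear}
\matr x[n+1]=\matr M\matr x[n]+\alpha\matr rA[n].
\end{equation}
The stationary law is that of $\matr x_\infty=\alpha\sum_{s\ge0}\matr M^s\matr r\,w_s$, where the $w_s$ are independent $\mathrm{Bernoulli}(\theta)$ variables.

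For almost every $\matr Q$ the matrix $\matr M$ is invertible. Write $\chi(\rho)=-\log|\rho|$, and let $\chi_1\le\dots\le\chi_d$ be the values of $\chi$ at the eigenvalues of $\matr M$. Then \eqref{eq:KY} is equivalent to
\begin{equation}\label{eq:Lambda}
D=\min_{v\ge0}\Lambda(v),\qquad \Lambda(v)=vh+\sum_{i=1}^d(1-v\chi_i)^+,
\end{equation}
as one sees from the slopes of the convex function $\Lambda$.

\subsection{The RA Model with an Undecided Stubborn Agent}
Member $i$ of community $a$ has opinion $Y_{ai}[n]\in[0,1]$ and takes the action $B_{ai}[n]\sim\mathrm{Bernoulli}(Y_{ai}[n])$. Given the past, all actions at time $n$ are independent. With a bar denoting the average over a community, the update is
\begin{multline}\label{eq:RA}
Y_{ai}[n+1]=(1-\alpha)Y_{ai}[n]\\
+\alpha\Big(r_aA[n]+\sum_bq_{ab}\bar B_b[n]\Big).
\end{multline}
A state is \emph{flat} if opinions are constant on each community. By \eqref{eq:RA},
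\begin{equation}\label{eq:flat}
Y_{ai}[n]-\bar Y_a[n]=(1-\alpha)^n(Y_{ai}[0]-\bar Y_a[0]).
\end{equation}

Drive two copies with the same stubborn actions, and generate their other actions from the same uniform variables. Under this \emph{synchronous coupling},
\begin{equation}\label{eq:sync}
\max_{a,i}\E|Y_{ai}[n]-Y'_{ai}[n]|\le\|\matr M\|^n\,|\matr Y[0]-\matr Y'[0]|.
\end{equation}
The opinions form a Feller chain on a compact set, so a stationary law exists. It is unique by \eqref{eq:sync} and is carried by flat states by \eqref{eq:flat}.

Consider the whole action record $(A[s],\matr B[s])_{s\ge n}$. Let $\Delta_K(\matr y,n)$ be the total variation distance between its law when $\matr Y[0]=\matr y$ and its law in equilibrium. This distance is non-increasing in $n$.

\section{Results}
We begin with the linear model. Throughout, $N$ is an integer tending to infinity and $e^{-N}$ is the accuracy of observation.

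\begin{proposition}\label{prop:linear}
Fix $d\ge1$ and $\alpha,\theta\in(0,1)$. For almost every $\matr Q\in\mathcal Q$ the following hold for every $c>0$, uniformly in the indicated times and in initial states in $[0,1]^d$.
\begin{enumerate}
\item[(i)] If $c<D/h$ and $n\le cN$, there is a set $\mathcal X$ with $\PP(\matr x[n]\in\mathcal X)\to1$ and
\[
\PP\big(\dist(\matr x_\infty,\mathcal X)\le2Ne^{-N}\big)\to0.
\]
\item[(ii)] If $c>D/h$ and $n\ge cN$, the actions driving any two solutions of \eqref{eq:linear} can be coupled so that
\[
\PP\big(|\matr x[n]-\matr x'[n]|>Ne^{-N}\big)\to0.
\]
\end{enumerate}
\end{proposition}

The proof uses three lemmas, which are proved in the appendix. Let $\F$ be $\mathbb R$ or $\mathbb C$, of real dimension $d_0$. A cube is a closed interval or square, and $\Omega=[0,1]^{d_0}\subset\F$. The \emph{spectrum} of a function is the support of its Fourier transform. Fix an even real Schwartz function $\phi$ on $\F$ with $\hat\phi(\tau)=1$ for $|\tau|\le1$ and $\hat\phi(\tau)=0$ for $|\tau|\ge2$. Put
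\[
\phi_R(x)=R^{d_0}\phi(Rx),\qquad \psi_R=\phi_R-\phi_{R/2}.
\]
Fix also a Schwartz probability density $G$ with $G(0)>0$ and spectrum in the unit ball. With the same scaling, $G_R=G_R*\phi_R$. We write $p'=p/(p-1)$.

\begin{lemma}\label{lem:poly}
Let $\mathcal B$ be a bounded set of polynomials over $\F$ of degree at most $k$, where $k\ge1$, and let $\eps>0$. There are $p>2$ and $C$ with the following property. Let $R\ge1$, and let $\nu$ be a measure of mass at most $1$ on $\mathcal B$ that gives mass at most $\mu$ to every ball of radius $1/R$ in coefficient space. If $\nu_z$ is the image of $\nu$ under $P\mapsto P(z)$, then
\[
\|\psi_R*\nu_z\|^p_{L^{p'}(\Omega\times\F)}\le CR^{d_0+\eps}\mu .
\]
Here the norm is taken in both $z$ and the spatial variable.
\end{lemma}

For $w\in\{0,1\}^m$ let $Z_w(\rho)=\sum_{s<m}w_s\rho^s$, and let $w_{<t}$ be the prefix of length $t$.

\begin{lemma}\label{lem:series}
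Let $U\subset\{\rho\in\F:0<|\rho|<1\}$ be a cube, $\bar\chi=\max_U\chi$ and $\eps>0$. There are $p>2$ and $C$, independent of $m$, with the following property. Let $R\ge1$, and let $\nu$ be a measure of mass at most $1$ on $\{0,1\}^m$ that gives mass at most $\mu\le1$ to each prefix of length $\min\{m,\lfloor(\log R)/\bar\chi\rfloor\}$. If $\nu_\rho$ is the image of $\nu$ under $w\mapsto Z_w(\rho)$, then
\[
\|\psi_R*\nu_\rho\|^p_{L^{p'}(U\times\F)}\le CR^{d_0+\eps}\mu .
\]
\end{lemma}

Now take finitely many \emph{modes} $\rho_j\in\F_j$, where $\F_j\in\{\mathbb R,\mathbb C\}$ has real dimension $d_j$. Fix $c>0$, put $m=\lceil cN\rceil$, and let $w$ consist of $m$ independent $\mathrm{Bernoulli}(\theta)$ bits. Let $\Gamma_j$ be the cell containing $Z_w(\rho_j)$ in the grid of mesh $e^{-N}$. For a set $S$ of modes put $\Gamma_S=(\Gamma_j)_{j\in S}$ and
\[
\Phi_S(t)=mh\wedge\min_{t\le u\le m}\Big[uh+\sum_{j\in S}d_j\big(N-u\chi(\rho_j)\big)^+\Big].
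\]
The \emph{information} $\imath(V)$ of a discrete variable $V$ is minus the logarithm of the probability of its observed value, computed with the modes held fixed.

\begin{lemma}\label{lem:info}
Let the $\rho_j$ be uniform on cubes $U_j$ as in Lemma~\ref{lem:series}, independently of each other and of $w$. For every $S$ and $\eps>0$, outside an event of probability exponentially small in $N$,
\begin{equation}\label{eq:info}
|\imath(w_{<t},\Gamma_S)-\Phi_S(t)|\le\eps N\quad\text{for all }0\le t\le m.
\end{equation}
\end{lemma}

The following construction will be used twice. Fix $t$, $S$ and $j\notin S$, and call $w$ \emph{good} if \eqref{eq:info} holds for $S$. Let $\nu$ be the conditional law of $(w_t,\dots,w_{m-1})$ given $(w_{<t},\Gamma_S)$, restricted to good words and not renormalized. This measure does not depend on $\rho_j$. Each prefix of length $u-t$ has $\nu$-mass at most $\exp(\Phi_S(t)-\Phi_S(u)+2\eps N)$. Hence Lemma~\ref{lem:series} gives
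\begin{multline}\label{eq:fibre}
\|\psi_R*\nu_\rho\|^p_{L^{p'}(U_j\times\F_j)}\\
\le CR^{d_j+\eps}\exp\big(\Phi_S(t)-\Phi_S(u_R)+2\eps N\big),
\end{multline}
where $\bar\chi=\max_{U_j}\chi$ and $u_R=\min\{m,t+\lfloor(\log R)/\bar\chi\rfloor\}$.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
\emph{Coordinates.} For almost every $\matr Q$, the eigenvalues of $\matr M$ are distinct and non-zero, and $\matr r,\matr M\matr r,\dots,\matr M^{d-1}\matr r$ are linearly independent. Indeed, each failure is a polynomial equation in $\matr Q$, and diagonal matrices show that none of these equations is trivial.

Take as modes the real eigenvalues and one eigenvalue from each conjugate pair. Normalize the left eigenvectors $\matr l_j^T$ so that $\alpha\matr l_j^T\matr r=1$. The map $\matr x\mapsto(\matr l_j^T\matr x)_j$ is a real-linear isomorphism onto $\prod_j\F_j$, and
\begin{equation}\label{eq:modal}
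\matr l_j^T\matr x[m]=Z_w(\rho_j)+\rho_j^m\matr l_j^T\matr x[0],
\end{equation}
where $w_s=A[m-1-s]$. Locally the modes are smooth functions of $\matr Q$, and they can be varied independently by keeping the eigenvectors fixed. So $\matr Q\mapsto(\rho_j)$ is a submersion, and it is enough to argue for almost every tuple of modes. Write $\matr Z=(Z_w(\rho_j))_j$.

\emph{Part (i).} Let $\mathcal X$ consist of the values of $\matr x[n]$ produced by action sequences of probability at least $e^{-nh-\eps N}$. It has at most $e^{nh+\eps N}$ points, and $\PP(\matr x[n]\in\mathcal X)\to1$ by Chebyshev's inequality.

Apply Lemma~\ref{lem:info} to the set $S$ of all modes, with $m=c_0N$ for an integer $c_0>\max\{D/h,1/\chi_1\}$. Then $\Phi_S(0)\ge DN$, and in modal coordinates $\matr x_\infty$ is within $O(e^{-N})$ of $\matr Z$. The exceptional probabilities in the lemma are summable in $N$. By Fubini's theorem, for almost every tuple of modes and all rational $\eps>0$, the cell of $\matr Z$ has mass at most $e^{-DN+\eps N}$ with probability tending to $1$. Only $O(N^d)e^{nh+\eps N}$ cells lie within $O(Ne^{-N})$ of the image of $\mathcal X$. The probability in (i) is therefore at most
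\[
o(1)+O(N^d)e^{(ch-D+2\eps)N},
\]
which tends to $0$ for small $\eps$.

\emph{Part (ii).} Equal actions do not increase the distance between two solutions. We may thus assume that $c$ is rational and $n=m=\lceil cN\rceil$. By \eqref{eq:modal}, it suffices to couple two copies of $\matr Z$ so that $e^N(\matr Z+\matr y-\matr Z')$ is bounded in probability, uniformly over shifts with $y_j=O(|\rho_j|^m)$. By gluing couplings, we may assume that only one coordinate $y_j$ is non-zero. If $c\chi(\rho_j)\ge1$, take $\matr Z'=\matr Z$.

It remains to treat the open set of tuples with $D<ch$ and $c\chi(\rho_j)<1$. It is enough to prove the claim almost everywhere in some box around each of its points. At that point choose $0\le v'<v$ with $\Lambda(v')<\Lambda(v)<ch$. Since $vh\le\Lambda(v)$, we have $v<c$. By continuity and convexity there is $\beta>0$ such that, throughout a small box,
\[
\Lambda(v)\le ch-\beta,\qquad (c-v)\chi(\rho_j)\ge2\beta,
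\]
and $\Lambda$ has slope at least $\beta$ on $[v,\infty)$. Take $\eps$ small in terms of these constants. Shrink the box so that $\chi(\rho_j)\ge\bar\chi-\eps$ on it.

Let $S$ contain all modes except $j$, and put
\[
t=\lceil vN\rceil,\qquad R_*=e^{N-t(\bar\chi-\eps)}.
\]
Choose $R_0\in[e^{\beta N},2e^{\beta N})$ so that $R_*/R_0$ is a positive power of $2$. This is possible for large $N$ because $1-v\chi(\rho_j)>2\beta$. For $t\le u\le m$ we have
\begin{equation}\label{eq:branches}
\Phi_S(u)=mh\wedge\big[N\Lambda(u/N)-d_j(N-u\chi(\rho_j))\big],
\end{equation}
since the bracket increases in $u$, with slope at least $\beta+d_j\chi(\rho_j)$.

Let $R_0\le R\le R_*$. We bound $\Phi_S(u_R)-\Phi_S(t)-d_j\log R$ from below in two cases.
\begin{itemize}
\item If $\Phi_S(u_R)=mh$, then $R\le R_*$ and \eqref{eq:branches} at $u=t$ give the bound $(ch-\Lambda(v))N-O(\eps N)$.
\item Otherwise $u_R<m$, so $u_R-t=(\log R)/\bar\chi+O(1)$. The slope of the bracket gives the bound $\beta(\log R)/\bar\chi-O(\eps N)$.
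\end{itemize}
Both bounds are at least $\min\{\beta,\beta^2/\bar\chi\}N-O(\eps N)$. Thus the right side of \eqref{eq:fibre} is exponentially small.

The measures $\nu_\rho$ live in a fixed ball, and $\psi_R*\nu_\rho$ has $L^1$ norm $O(1/R)$ outside a larger fixed ball. By H\"older's inequality the $L^1(U_j\times\F_j)$ norm is exponentially small as well. Let $\lambda$ be the full conditional law of
\[
W=\sum_{t\le s<m}w_s\rho_j^{s-t}
\]
given $(w_{<t},\Gamma_S)$. Sum over $R=2R_0,4R_0,\dots,R_*$ and restore the words that are not good, using Lemma~\ref{lem:info}. We find that
\[
\delta_N=\E_w\|(\phi_{R_*}-\phi_{R_0})*\lambda\|_1
\]
has an exponentially small integral over the box. Hence $\delta_N\to0$ for almost every tuple in the box.

Let $X$ be independent with density $G$. Conditionally, $W+X/R_*$ has density $G_{R_*}*\phi_{R_*}*\lambda$. Translating it by $y_j\rho_j^{-t}=O(e^{-2\beta N})$ changes it, in mean $L^1$ norm, by at most
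\[
2\delta_N+O(R_0e^{-2\beta N})\to0.
\]
A maximal coupling therefore gives two copies with the same $(w_{<t},\Gamma_S)$ such that, with probability tending to $1$,
\[
W+y_j\rho_j^{-t}+X/R_*=W'+X'/R_*.
\]
On this event $|Z_j+y_j-Z_j'|\le e^{-N}|X-X'|$. The other coordinates of $\matr Z$ and $\matr Z'$ share their cells. This is the required coupling.
\end{proof}

Our main result concerns the RA model. Define
\[
n_K=\frac{D}{2h}\log K,\qquad
n_K'=\max\Big\{n_K,\frac{\log K}{2\log\frac1{1-\alpha}}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\alpha,\theta\in(0,1)$. For almost every $\matr Q\in\mathcal Q$ and every $\gamma\in(0,1)$, the following hold as $K\to\infty$, with times rounded to integers.
\begin{enumerate}
\item[(a)] $\Delta_K(\matr y,(1-\gamma)n_K)\to1$ uniformly over all initial states $\matr y$.
\item[(b)] $\Delta_K(\matr y,(1+\gamma)n_K)\to0$ uniformly over flat initial states $\matr y$.
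\item[(c)] The worst-case distance $\sup_{\matr y}\Delta_K(\matr y,n)$ tends to $1$ for $n=(1-\gamma)n'_K$ and to $0$ for $n=(1+\gamma)n'_K$.
\end{enumerate}
\end{theorem}

From here on $N=\lfloor\frac12\log K\rfloor$. One more lemma connects the two models.

\begin{lemma}\label{lem:RA}
Let $\matr Q\in\mathcal Q$.
\begin{enumerate}
\item[(i)] If $\matr x[0]=\bar{\matr Y}[0]$ and both models use the same stubborn actions, then uniformly in $n$ and the initial state,
\[
\E|\bar{\matr Y}[n]-\matr x[n]|+\E|\bar{\matr B}[n]-\matr x[n]|=O(K^{-1/2}).
\]
\item[(ii)] Fix $\eps>0$. For initial states with $|\matr y-\matr y'|\le4Ne^{-N}$, the total variation distance between the two action records from time $\lceil\eps N\rceil$ onwards tends to $0$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $n=(1-\gamma)n_K$ and take $\mathcal X$ from Proposition~\ref{prop:linear}(i), with $\matr x[0]=\bar{\matr y}$. By Lemma~\ref{lem:RA}(i), the event
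\[
\dist(\bar{\matr B}[n],\mathcal X)\le Ne^{-N}
\]
has probability tending to $1$ when the process starts at $\matr y$. In equilibrium the same lemma, applied from the remote past, puts $\bar{\matr B}[n]$ within mean distance $O(e^{-N})$ of a copy of $\matr x_\infty$. There the event has probability tending to $0$. This proves (a).

For the lower bound in (c) we may now assume $n'_K>n_K$. Start $\lfloor K/2\rfloor$ members of one community at $1$ and its other members at $0$. By \eqref{eq:flat}, the average actions of these two groups at time $n$ differ by $(1-\alpha)^n$, up to an error of mean size $O(K^{-1/2})$. In equilibrium only the error is present. For $n=(1-\gamma)n'_K$ we have $K^{1/2}(1-\alpha)^n\to\infty$, so the distance tends to $1$.

For the upper bounds, put $n=(1+\gamma/2)n_K$ in (b) and $n=(1+\gamma/2)n'_K$ in (c). Since equilibrium is a mixture of flat states, it suffices to compare $\matr y$ with an arbitrary flat state $\matr y'$. Couple the stubborn actions before time $n$ as in Proposition~\ref{prop:linear}(ii), and generate the other actions from independent uniform variables. Each copy has the correct law. By \eqref{eq:flat}, opinions at time $n$ differ from their community averages by at most $K^{-1/2}\le e^{-N}$. Together with Lemma~\ref{lem:RA}(i) this gives
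\[
|\matr Y[n]-\matr Y'[n]|\le4Ne^{-N}
\]
with probability tending to $1$. The Markov property and Lemma~\ref{lem:RA}(ii), with $\eps<\gamma D/(2h)$, finish the proof.
\end{proof}

To compare $n_K$ with the natural guess, note that $\Lambda(1/\chi_1)=h/\chi_1$. The Perron eigenvalue of $\matr M$ is strictly dominant, so the left derivative of $\Lambda$ at $1/\chi_1$ is $h-\chi_1$. Thus $n_K\le(\log K)/(2\chi_1)$, with strict inequality exactly when $h>\chi_1$.

The null set in Theorem~\ref{thm:main} is needed. Take $d=1$, $\alpha=\theta=1/2$ and $r_1=3-\sqrt5$, so that $\matr M=\rho=(\sqrt5-1)/2$ and $\chi_1<h$. A non-zero difference $Z_w(\rho)-Z_{w'}(\rho)$ of words of length $n$ is a quadratic integer with conjugate $O(\rho^{-n})$. Its modulus is therefore at least a constant times $\rho^n$. Choose two flat states that differ by a small enough constant. Their sets of possible values of $\matr x[n]$ stay a constant times $\rho^n$ apart. By Lemma~\ref{lem:RA}(i), the two states can be told apart until time $(1-\gamma)(\log K)/(2\chi_1)$, for every $\gamma>0$. So (b) fails for this network.

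\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\mathcal P$ be the space of polynomials of degree at most $k$, with the Euclidean norm and Lebesgue measure on coefficients. Write $\omega(z)=\exp(2\pi\mathrm i\operatorname{Re}z)$, and let $\av$ denote an average. Put $q=5k^2$. We will choose $p\ge q+1$ large, and then an integer $L$ large. Constants may depend on both. For bounded $R$ the claim follows from $\nu(\mathcal B)\le C\mu$, so let $R$ be large and set $\sigma=1/\lceil R^{1/L}\rceil$.

\emph{Step 1: an extension estimate.} For $1\le j\le k$ and a unit cube $\Omega'$ containing $0$,
\begin{equation}\label{eq:ext}
\int_{\F^j}\Big|\int_{\Omega'}g(u)\,\omega\Big(\sum_{i=1}^jx_iu^i\Big)du\Big|^qdx\le C\int_{\Omega'}|g|^q.
\end{equation}
To see this, recall van der Corput's estimate \cite[Prop.~2.1]{sw}. If a real polynomial of degree at most $k$ has non-constant coefficients of total size $T$, the oscillatory integral with this phase over $\Omega'$ is $O(T^{-1/k})$. So for $g=1$ the inner integral in \eqref{eq:ext} is $O((1+|x|)^{-1/k})$, which lies in $L^{q/2}(\F^j)$. The operator in \eqref{eq:ext} composed with its adjoint is convolution with this function. By Young's inequality it maps $L^{q'}$ to $L^q$. Hence the operator itself maps $L^2$ to $L^q$, which implies \eqref{eq:ext}.

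\emph{Step 2: duality.} Pair $\psi_R*\nu_z$ with a smooth compactly supported function of $L^p$ norm $1$. Split $\hat\psi_R$ smoothly into $O(\sigma^{-d_0k})$ pieces supported in balls of radius $\sigma^kR$. The corresponding kernels have bounded $L^1$ norms. The pairing becomes a sum of $O(\sigma^{-d_0k})$ terms
\[
\int\!\!\int_\Omega f(z,P(z))\,dz\,d\nu(P).
\]
In each term $\|f\|_p\le C$, and every $f(z,\cdot)$ is a superposition of the waves $\omega(\tau\,\cdot)$ with $|\tau-\tau_0|\le\sigma^kR$, for one $\tau_0$ with $|\tau_0|\asymp R$.

Fix such an $f$. Take a Schwartz function $\zeta$ on $\mathcal P$ with $|\zeta|\ge1$ on $\mathcal B$ and spectrum in the unit ball. For a cube $J\subset\Omega$ put
\[
F_J(P)=\zeta(P)\av_{z\in J}f(z,P(z)).
\]
The spectrum of $F_\Omega$ lies in a ball of radius $CR$. So $|F_\Omega|^p$ is bounded by a constant times its convolution with a rapidly decaying kernel of mass $1$ at scale $1/R$. This gives
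\begin{equation}\label{eq:bernstein}
\int|F_\Omega|^pd\nu\le C\mu R^{d_0(k+1)}\|F_\Omega\|_p^p.
\end{equation}
Let $E_i$ be the average of $\|F_J\|_p^p$ over the grid cubes of side $\sigma^i$ in $\Omega$. By Jensen's inequality $E_i$ is non-decreasing in $i$. It is bounded by a constant $E_*$, as one sees by integrating first over the constant coefficient of $P$.

\emph{Step 3: adapted norms.} For $J$ of side $\ell$ let
\[
\|P\|_J=\|P\|+R\sup_J|P|.
\]
In terms of the Taylor coefficients $b_0,\dots,b_k$ at any point of $J$, this norm is comparable to $\max_s|b_s|\max\{1,R\ell^s\}$. Its unit ball has volume comparable to
\[
V(\ell)=\prod_{s=0}^k\max\{1,R\ell^s\}^{-d_0}.
\]
Let $J$ be a grid cube of side $\ell=\sigma^i$ with $i<L$, and let $J'\subset J$ be a grid cube of side $\sigma\ell$. For $z\in J$, let $I(z)$ be the grid cube of side $\sigma^k\ell$ containing $z$.

If $\|P\|_{J'}\le1$, then $|P|+\ell|P'|\le C\sigma^{-k}/R$ on $J$. Consequently
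\[
|\tau P(z')-\tau_0P(z)|\le C
\]
whenever $z'\in I(z)$ and $|\tau-\tau_0|\le\sigma^kR$. Thus, in the norm dual to $\|\cdot\|_{J'}$, the spectrum of $F_{I(z)}$ is within distance $C$ of the functional $P\mapsto\operatorname{Re}(\tau_0P(z))$. The spectrum of $F_{J'}$ is within distance $C$ of $0$. Choose a kernel $\kappa$ whose Fourier transform is $1$ on the dual ball of radius $C$, with
\[
|\kappa(H)|\le C_nV(\sigma\ell)^{-1}(1+\|H\|_{J'})^{-n}\quad\text{for all }n.
\]
Then $F_{I(z)}$ is reproduced by convolution with $\kappa(H)\omega(\tau_0H(z))$. Averaging over $z$ gives
\begin{equation}\label{eq:reproduce}
F_J(P)=\int\kappa(H)\,\Sigma(P-H,H)\,dH,
\end{equation}
where
\[
\Sigma(P,H)=\av_{z\in J}F_{I(z)}(P)\,\omega(\tau_0H(z)).
\]
Also $F_{J'}=\kappa*F_{J'}$. With $n_0=d_0(k+1)+1$, it follows that
\[
F^*_{J'}(P)=\sup_H|F_{J'}(P+H)|(1+\|H\|_{J'})^{-n_0}
\]
is bounded by the convolution of $|F_{J'}|$ with $CV(\sigma\ell)^{-1}(1+\|\cdot\|_{J'})^{-n_0}$. Hence $\|F^*_{J'}\|_p\le C\|F_{J'}\|_p$.

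\emph{Step 4: the gain at one scale.} For any translate $\Pi$ of the unit ball of $\|\cdot\|_{J'}$,
\begin{equation}\label{eq:local}
\int_\Pi|\Sigma(P,H)|^qdH\le CV(\ell)\av_{z\in J}|F_{I(z)}(P)|^q.
\end{equation}
Indeed, expand $H$ at a point of $J'$, and let $j\le k$ be the largest index with $R\ell^j\ge1$. We have $j\ge1$ since $i<L$. On $\Pi$, the coefficient $b_0$ ranges over a set of diameter $O(1/R)$, and $b_{j+1},\dots,b_k$ range over sets of diameter $O(1)$. Freeze these coefficients and absorb their phases into $g$. Then integrate over $b_1,\dots,b_j$ by \eqref{eq:ext}, with $x_s=\tau_0\ell^sb_s$. The resulting factor is $R^{-d_0}\prod_{s=1}^j(R\ell^s)^{-d_0}=V(\ell)$.

Apply H\"older's inequality in \eqref{eq:reproduce}, multiply by $|F_{J'}(P)|^{p-q}$, integrate, and replace $P$ by $P+H$. The decay of $\kappa$ absorbs the weight in the definition of $F^*_{J'}$. Summing \eqref{eq:local} over a boundedly overlapping cover by translates, we obtain
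\begin{multline*}
\int|F_J|^q|F_{J'}|^{p-q}\\
\le C\frac{V(\ell)}{V(\sigma\ell)}\av_{z\in J}\int(F^*_{J'})^{p-q}|F_{I(z)}|^q .
\end{multline*}
By Jensen's inequality, $|F_J|^{p-q}\le\av_{J'}|F_{J'}|^{p-q}$. Average over $J'$ and $J$ and use H\"older's inequality once more. This gives
\begin{equation}\label{eq:recursion}
E_i\le C\frac{V(\sigma^i)}{V(\sigma^{i+1})}E_{i+1}^{1-q/p}E_{i+k}^{q/p},\qquad0\le i<L.
\end{equation}

\emph{Step 5: iteration.} We may assume $E_0>0$. Note that $V(1)/V(\sigma^L)\asymp R^{-d_0k}$ and
\[
\prod_{i<L}\frac{E_{i+k}}{E_{i+1}}=\prod_{s=1}^{k-1}\frac{E_{L+s}}{E_s}\le\Big(\frac{E_*}{E_0}\Big)^k .
\]
Multiplying the inequalities \eqref{eq:recursion} therefore yields
\[
(E_0/E_*)^{1+qk/p}\le CR^{-d_0k}.
\]
By \eqref{eq:bernstein} and $\nu(\mathcal B)\le1$, the $p$th power of the whole pairing in Step 2 is at most
\[
C\mu\,R^{d_0kp/L}\,R^{d_0(k+1)}\,R^{-d_0k/(1+qk/p)}.
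\]
Choosing first $p$ and then $L$ large makes the exponent at most $d_0+\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Consider the power series $g$ with coefficients in $\{0,\pm1\}$ and constant term $\pm1$. They form a compact family of non-zero analytic functions on the unit disc. So there is an integer $b$ such that $\max_{s\le b}|g^{(s)}(\rho)|$ is bounded below, uniformly in $g$ and $\rho\in U$. By Taylor's formula there is $c_1>0$ with
\begin{equation}\label{eq:order}
\sup_J|g|\ge c_1\ell^b
\end{equation}
for every cube $J\subset U$ of sufficiently small side $\ell$.

Put $a=1+(\log2)/\bar\chi$. The total mass of $\nu$ is at most $R^{a-1}\mu$, which settles the case of bounded $R$. For large $R$, divide $U$ into equal cubes $J=\rho_0+\ell\Omega$ with $\ell\asymp R^{-a/k}$, where $k$ is a large integer. On one such cube let $P_w$ be the Taylor polynomial of degree $k$ of $z\mapsto Z_w(\rho_0+\ell z)$. These polynomials lie in a fixed bounded set, and the approximation error on $\Omega$ is $O(R^{-a})$.

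Suppose that $\|P_w-P_{w'}\|\le2/R$ and that $w,w'$ first differ at position $s$. Then \eqref{eq:order} gives $e^{-s\bar\chi}\ell^b\le C/R$, that is,
\[
s\ge(1-ab/k)(\log R)/\bar\chi-C.
\]
So the words whose polynomials lie in one ball of radius $1/R$ have at most $CR^{(a-1)ab/k}$ different prefixes of the length specified in the lemma. For large $k$ their mass is at most $CR^{\eps/2}\mu$. Lemma~\ref{lem:poly}, with $\eps/2$, now gives the desired bound for the polynomials, with normalized measure on $J$.

Finally, $\|\nabla\psi_R\|_{p'}\le CR^{1+d_0/p}$. Replacing the polynomials by the power series thus changes the norm by at most
\[
CR^{1+d_0/p}\,R^{-a}\,R^{a-1}\mu\le C(R^{d_0}\mu)^{1/p}.
\]
Averaging the $p'$th powers over the cubes $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We discard events of exponentially small probability without comment. Union bounds over the $O(N)$ prefix lengths are then harmless. Since $\eps$ is arbitrary, errors of size $O(\eps N)$ suffice.

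Hoeffding's inequality gives $|\imath(w_{<u})-uh|\le\eps N$ for all $u\le m$. This is the case $S=\emptyset$. Given $w_{<u}$, the variable $\Gamma_S$ has at most
\[
C\exp\sum_{j\in S}d_j\big(N-u\chi(\rho_j)\big)^+
\]
values. A variable with $T$ values has information above $\log T+\eps N$ with probability at most $e^{-\eps N}$. For $u\ge t$, the pair $(w_{<t},\Gamma_S)$ is a function of $(w_{<u},\Gamma_S)$, and it is also a function of $w$. This proves the upper bound on the information in \eqref{eq:info}.

For the lower bound, assume the lemma for $S$ and let $S'=S\cup\{j\}$ with $j\notin S$. Subdivide $U_j$ so that $\chi$ varies by at most $\eps$ on it. We may then replace $\chi(\rho_j)$ by $\bar\chi$ in $\Phi_{S'}$. Fix $t$, take $\nu$ as in \eqref{eq:fibre}, and put $R_*=\exp((N-t\bar\chi)^+)$. For $1\le R\le R_*$ we claim that
\begin{equation}\label{eq:compare}
\Phi_S(u_R)+d_j\log(R_*/R)\ge\Phi_{S'}(t)-O(1).
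\end{equation}
If $u_R=m$, this follows from $\Phi_S(m)=mh$. Otherwise $\log(R_*/R)\ge(N-u_R\bar\chi)^+-\bar\chi$, and the definition of $\Phi$ gives
\[
\Phi_S(u)+d_j(N-u\bar\chi)^+\ge\Phi_{S'}(t)\quad\text{for }u\ge t.
\]

Write $\phi_{R_*}$ as a sum of $O(N)$ terms $\psi_R$ and one term $\phi_R$ with $1\le R<2$. Apply \eqref{eq:fibre} and \eqref{eq:compare} to the former. The last term contributes a bounded norm, which is covered by \eqref{eq:compare} at $R=1$. For large $N$ we obtain
\[
\|\phi_{R_*}*\nu_\rho\|^p_{L^{p'}(U_j\times\F_j)}\le\Theta,
\]
where
\[
\Theta=R_*^{d_j}\exp\big(\Phi_S(t)-\Phi_{S'}(t)+4\eps N\big).
\]

Two words with the same $w_{<t}$ and the same $\Gamma_j$ have rescaled tails $\sum_{s\ge t}w_s\rho_j^{s-t}$ within distance $C_1/R_*$, for a fixed $C_1$. Let $m_\rho(x)$ be the $\nu_\rho$-mass of the ball of this radius about $x$. The density $G$ is bounded below near $0$, and $G_{R_*}=G_{R_*}*\phi_{R_*}$. Summing over cubes of side a small multiple of $1/R_*$ therefore gives
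\[
\int\big(R_*^{d_j}m_\rho\big)^{p'-1}d\nu_\rho\le C\|\phi_{R_*}*\nu_\rho\|^{p'}_{L^{p'}(\F_j)}.
\]
The integral of the right side over $U_j$ is at most $C\Theta^{p'-1}$. By Markov's inequality, the good words in the observed cell $\Gamma_j$ have conditional mass at most $e^{\eps N}\Theta R_*^{-d_j}$, outside an exponentially small event.

It remains to include the other words. The values of $(w_{<t},\Gamma_{S'})$ on which good words carry less than half the mass have total probability at most $2\PP(w\text{ is not good})$. This is exponentially small by the induction hypothesis. Hence
\[
\imath(w_{<t},\Gamma_{S'})-\imath(w_{<t},\Gamma_S)\ge\Phi_{S'}(t)-\Phi_S(t)-O(\eps N).
\]
Adding the lower bound for $S$ completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RA}]
Averaging \eqref{eq:RA} gives
\[
\bar{\matr Y}[n+1]=\matr M\bar{\matr Y}[n]+\alpha\matr rA[n]+\alpha\matr Q(\bar{\matr B}[n]-\bar{\matr Y}[n]).
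\]
Each coordinate of $\bar{\matr B}[n]-\bar{\matr Y}[n]$ has second moment at most $1/(4K)$. Since $\|\matr M\|<1$, summing a geometric series proves (i).

For (ii), run the synchronous coupling for $n=\lceil\eps N\rceil$ steps. Apply \eqref{eq:sync} and Markov's inequality to one member of each community, and apply \eqref{eq:flat} to the difference of the two copies. For some $\eta>0$, with probability tending to $1$,
\[
|\matr Y[n]-\matr Y'[n]|\le e^{-(1+\eta)N}.
\]
With probability tending to $1$, the last $\lceil\sqrt N\rceil$ stubborn actions also include both values. All opinions then lie in $[\beta,1-\beta]$, where $\beta=\alpha(1-\alpha)^{\sqrt N}\min_ar_a$.

Fix two states with these properties and compare their future action records. After a common action history of length $s$, the opinions differ by at most $(1-\alpha)^se^{-(1+\eta)N}$. They are at distance at least $(1-\alpha)^s\beta$ from $0$ and $1$. The relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(x')$ is at most $(x-x')^2/(x'(1-x'))$. By the chain rule, the relative entropy of the two infinite records is at most
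\[
\sum_{s\ge0}\frac{2dK(1-\alpha)^se^{-2(1+\eta)N}}{\beta}=O\big(e^{-2\eta N}/\beta\big)\to0,
\]
because $K\le e^{2N+2}$. Pinsker's inequality and the convexity of total variation distance give (ii).
\end{proof}

\end{document}
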